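# The Optimal Query Complexity of Tree-Based Data Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering a training corpus with a language model as judge is affordable only if few documents are judged. Busa-Fekete et al. (2026) assume that a hierarchical clustering of the corpus has an unknown cut into $K$ nearly pure clusters. They show that $O(K\log(K/\delta)/\epsilon^2)$ queries bring the average qualities of the kept and the discarded data within $\epsilon$ of the purity thresholds, with probability $1-\delta$. Under the same assumption, we obtain this guarantee with

$$O\left(\frac{K}{\epsilon\Delta}+\frac{\log(1/\delta)}{\epsilon^2}\right)$$

queries. Here $\Delta$ is the distance from the average quality of the corpus to the nearer threshold, or $\epsilon$ if that is larger. When filtering is meant to change the quality by a constant, the cost per cluster thus falls from $\log(K/\delta)/\epsilon^2$ to $1/\epsilon$. The algorithm needs to know neither $K$ nor $\Delta$, and the bound does not depend on the size or shape of the tree. For thresholds bounded away from 0 and 1, we prove a lower bound that matches it up to a constant factor.

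## 1. Introduction

A large language model (LLM) can judge whether a document is worth training on, but a web corpus is too large for every document to be judged. One remedy is to cluster the corpus hierarchically, query a few documents, and extend the answers along the tree. This paper determines how many queries that approach needs.

The use of cluster trees to save labels goes back to Dasgupta and Hsu (2008), and was developed by Urner et al. (2013) and Kpotufe et al. (2015). These works control the fraction of mislabeled points. Filtering asks instead for two conditional averages, one over the kept data and one over the discarded data, and either set may be small. Constraints of this kind appear in active classification with false-discovery control (Jain and Jamieson, 2019). They also appear in recent work on LLM filters for databases, which uses voting within clusters or calibrated proxy scores (Hou et al., 2026; Kim et al., 2026; Marchant et al., 2026).

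The closest work is that of Busa-Fekete et al. (2026), whose model we adopt. Their algorithm, TBDFiltering, estimates the quality of a node by sampling and splits the node if it does not look pure. Suppose that the tree has a cut of $K$ nodes, each of average quality at most $a$ or at least $b$. Their Propositions 3.1 and 3.2 together show that

$$O\big(K\log(K/\delta)/\epsilon^2\big)\tag{1}$$

queries yield a kept set of quality at least $b-\epsilon$ and a discarded set of quality at most $a+\epsilon$. We know of no better upper bound for this problem, and of no lower bound.

We show that the optimal order is $K/(\epsilon\Delta)+\log(1/\delta)/\epsilon^2$ (Theorems 3.1 and 3.7). Filtering is most useful when the corpus average is far from both thresholds, and the bound is then $O(K/\epsilon+\log(1/\delta)/\epsilon^2)$. Even in the worst case it is $O((K+\log(1/\delta))/\epsilon^2)$, which removes the factor $\log K$ from (1) and makes the price of confidence additive. The improvement requires a different kind of output. Our kept set is a random subset of the corpus and need not be a union of $K$ clusters. Any method that certifies its clusters one by one needs $\Omega(K\log(1/\delta)/\epsilon^2)$ queries (Proposition 3.8).

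Informally, the rate $1/\epsilon$ arises as follows. Cluster qualities known to precision $\sqrt\epsilon$ give a filtering that misses its targets by about $\sqrt\epsilon$. This can be repaired by moving a $\sqrt\epsilon$ fraction of the data. The quality of the moved data is uncertain by $\sqrt\epsilon$, so the repair causes an error of only $\epsilon$.

Our algorithm makes such repairs implicitly. It maintains a distribution over labeled cuts and bets against their claims of purity. The main new ingredient is a rule for choosing the stakes along each root-to-leaf path (Lemma 3.2). Under this rule, either the current filtering is accurate or the bets have a large expected gain relative to their variance.

The other ingredients are borrowed. Weighting all prunings of a tree is due to Willems et al. (1995) and Helmbold and Schapire (1997). Querying where the hypotheses disagree, with importance weights or multiplicative weights, follows Beygelzimer et al. (2009) and Price and Zhou (2023). For testing means by betting, see Waudby-Smith and Ramdas (2024). Our regularizer combines Shannon and Tsallis entropies, as in Zimmert et al. (2019), with the dilation of Hoda et al. (2010). We bias the losses to obtain high-probability bounds, as in Auer et al. (2002), and we use the dependent rounding of Deville and Tillé (1998) and Srinivasan (2001).

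## 2. Problem Formulation

The dataset $\mathcal X$ has $N$ points, and a query at $x$ reveals its quality $f(x)\in[0,1]$. Write $\bar f(S)$ for the average of $f$ over $S$. For a function $g$ on $\mathcal X$, write $\mu(g)=\frac1N\sum_x g(x)$, and for a set write $\mu(S)=|S|/N$.

The points are the leaves of a known rooted tree $\mathcal T$. Without loss of generality, no node has exactly one child. Let $D(v)$ be the set of leaves under a node $v$, and let $\bar f(v)=\bar f(D(v))$. A *cut* is a set of nodes whose sets $D(v)$ partition $\mathcal X$. Thresholds $0\le a<b\le1$ are given.

**Assumption 2.1** (Busa-Fekete et al., 2026). Some cut has $\bar f(v)\le a$ or $\bar f(v)\ge b$ at each of its nodes.

Let $K$ be the smallest size of such a cut. In the notation of Busa-Fekete et al., $a=\alpha'$, $b=1-\beta'$ and $K=K'$. Nothing is assumed about how quality is distributed inside a cluster. For binary $f$, the assumption always holds with some $K\le N$.

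A partition $\mathcal X=\mathcal X_{\rm keep}\cup\mathcal X_{\rm disc}$ is an *$\epsilon$-accurate filtering* if

$$\bar f(\mathcal X_{\rm keep})\ge b-\epsilon\qquad\text{and}\qquad\bar f(\mathcal X_{\rm disc})\le a+\epsilon,$$

where a condition on an empty set counts as satisfied. We set

$$\gamma=b-a,\qquad m=\bar f(\mathcal X),\qquad\Delta=\max\{\epsilon,\ \min(m-a,\ b-m)\}.$$

A *labeled cut* $C$ is a set of pairs $(v,y)$ whose nodes form a cut, with one label per node: $y=1$ for keep and $y=0$ for discard. Define

$$g_1=b-f,\qquad g_0=f-a,$$

so that $g_0+g_1=\gamma$ and $|g_y|\le1$. Assumption 2.1 provides a labeled cut $C^*$ of size $K$ with

$$\sum_{x\in D(v)}g_y(x)\le0\qquad\text{for all }(v,y)\in C^*.\tag{2}$$

## 3. Algorithm and Theoretical Analysis

### 3.1 The algorithm

We first describe the components of the algorithm, which we call TreeBet. They use two parameters with $0<\rho^2\le\theta\le1/9$.

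**Distributions over cuts.** A labeled cut *reaches* $v$ if it contains no strict ancestor of $v$. For a distribution $P$ on labeled cuts, let $r(v)$ be the probability of reaching $v$, and let $q(v,y)$ be the probability of containing $(v,y)$. Both are linear in $P$. We write $\langle P,\ell\rangle$ for the expectation of a function $\ell$ under $P$.

The prior $P_0$ generates a labeled cut from the root down. At each reached node it chooses uniformly among keeping, discarding and (except at leaves) splitting. Our regularizer is the nonnegative convex function

$$\Psi(P)=\mathrm{KL}(P\|P_0)+\sum_{v,y}\Big(r(v)-\sqrt{r(v)\,q(v,y)}\Big).$$

**Slots.** Fix a distribution $P$ of full support and a point $x$ with root-to-leaf path $v_1,v_2,\dots$. Every labeled cut contains exactly one of the pairs

$$(v_1,0),\ (v_1,1),\ (v_2,0),\ (v_2,1),\ \dots$$

Divide $[0,1)$ into consecutive half-open intervals, called *slots*, one for each pair in this order. The slot of $(v,y)$ has length $q(v,y)$, and we denote its right endpoint by $u(v,y)$. Then

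$$u(v,y)\ge\max\{q(v,y),\ 1-r(v)\}.\tag{3}$$

We think of $u\in[0,1)$ as time. Let $y(u)$ be the label of the slot containing $u$. The keep time and the discard time accumulated by $u$ are $k_u=\int_0^uy$ and $d_u=u-k_u$.

**Stakes.** For each $\lambda\in[0,1]$ we define two stakes $\phi(u),\chi(u)\ge0$ along the path of $x$. First let $\lambda\le1/2$, and put $\xi=\lambda/(1-\lambda)$. If $\xi<\rho^2$, both stakes are zero. Otherwise let

$$w(u)=\frac1{2\sqrt{u+\theta}},\qquad\iota=\int_0^1w,\qquad\nu=\xi+\frac{\rho^2}{\xi}-\rho\iota,$$

and define

$$(\phi_0(u),\chi_0(u))=\begin{cases}\big(1+(d_u/u)^2,\ \ 0\big)&\text{if }y(u)=1,\\[2pt]\big(\nu+(k_u/u)^2,\ \ \rho w(u)\big)&\text{if }y(u)=0,\end{cases}$$

with $0/0=0$. Let $\tau$ be the first $u\in[0,1]$ at which $\int_0^u(\phi_0+\chi_0)(1-2y)=\xi$. If there is such a time, we call the path *stopped*. If there is none, set $\tau=1$. The stakes are $(\phi,\chi)=(1-\lambda)(\phi_0,\chi_0)$ before $\tau$, and zero from $\tau$ on.

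For $\lambda>1/2$, apply this rule with $1-\lambda$ in place of $\lambda$ and $1-y$ in place of $y$.

We have $\rho\le1-\sqrt\theta\le\iota\le1$, and $2\rho\le\xi+\rho^2/\xi\le1+\rho^2$ for $\xi\in[\rho^2,1]$. Hence

$$0<\nu\le1,\qquad0\le\phi\le2,\qquad0\le\chi\le\rho w\le\tfrac12.\tag{4}$$

The stakes at time $u$ depend only on the labels up to time $u$. Their averages over the slot of $(v,y)$ are therefore *the same for all $x\in D(v)$*. We denote these averages by $\phi(v,y)$ and $\chi(v,y)$.

Finally, define four functions of $x$:

$$H=\int_0^1(\phi+\chi)\,y,\qquad G=\int_0^1(\phi+\chi)(1-y),$$

$$h=\lambda+H-G,\qquad\sigma=\rho+\mathrm{sd}(\phi y)+\mathrm{sd}(\phi(1-y)).$$

Here $\mathrm{sd}$ is the standard deviation for $u$ uniform on $[0,1)$. Lemma 3.2 shows that $h(x)\in[0,1]$, and we use it as the probability of keeping $x$. We write $h^\lambda$ to show the dependence on $\lambda$. Note that $h^0\equiv0$ and $h^1\equiv1$.

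**Rounding.** Let $h:\mathcal X\to[0,1]$ have integer sum $M$. While two coordinates are fractional, move mass between them until one becomes 0 or 1. Choose the direction of the move at random so that the expected change is zero. The result is the indicator of a set of size $M$, which we call a *rounding* of $h$.

---

**Algorithm 1: TreeBet**

**Input:** $\mathcal T,a,b,\epsilon,\delta$. Set $\eta=\epsilon/15$ and $n_0=\lceil2\log(8/\delta)/\eta^2\rceil$.

1. If $N<1/\eta$, query every point and return the filtering of a labeled cut satisfying (2).

2. Let $\hat m$ be the mean of $n_0$ uniform queries. If $\hat m\le a+14\eta$, discard everything and stop. If $\hat m\ge b-14\eta$, keep everything and stop. If $\hat m>(a+b)/2$, replace $(f,\hat m,a,b)$ by $(1-f,1-\hat m,1-b,1-a)$, and exchange the two output sets at the end.

3. Set
$$M=\Big\lfloor\frac{N(\hat m-a-2\eta)}{\gamma}\Big\rfloor,\quad p=\frac MN,\quad\rho=\sqrt{\frac{\eta p}{\gamma}},\quad\theta=\frac{\eta}{\gamma p},\quad\zeta=\frac{\gamma\rho}{6400}.$$

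4. For $t=1,2,\dots$:

   (a) Let $P_t$ minimize $\Psi(P)+\sum_{j<t}\langle P,\ell_j\rangle$.

   (b) Using the slots of $P_t$, bisect $[0,1]$ to find $\lambda_0<\lambda_1\le\lambda_0+\rho^2$ with $\mu(h^{\lambda_0})\le p\le\mu(h^{\lambda_1})$. Let $(\phi_t,\chi_t,H_t,G_t,h_t)$ be a convex combination of the two corresponding tuples such that $\mu(h_t)=p$. Compute $\sigma_t$ from $\phi_t$.

   (c) Draw $x_t$ with probability proportional to $\sigma_t(x_t)$ and query it. For a labeled cut $C$ whose pair on the path of $x_t$ is $(v,y)$, set
   $$U_t(C)=\frac{\zeta\,\phi_t(v,y)\,g_y(x_t)}{\sigma_t(x_t)},\qquad V_t(C)=\frac{\zeta\,\chi_t(v,y)\,g_y(x_t)}{\sigma_t(x_t)}.$$
   Let $Z_t=U_t-\langle P_t,U_t\rangle$ and $\ell_t=Z_t-Z_t^2+V_t$.

   (d) If $t=2^in_0$ for an integer $i\ge1$, form
   $$\bar h_t=\frac{\sum_{j\le t}h_j/\mu(\sigma_j)}{\sum_{j\le t}1/\mu(\sigma_j)}$$
   and draw $\lceil t/M\rceil$ independent roundings of it.
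   - If $M\ge t$, let $S$ be the single rounding, and let $\hat f$ be the mean of $t$ uniform queries in $S$.
   - If $M<t$, query all points of all the roundings. Let $S$ be the rounding of highest quality, and let $\hat f=\bar f(S)$.

   If $\hat f\ge b-6\eta$, return $\mathcal X_{\rm keep}=S$ and $\mathcal X_{\rm disc}=\mathcal X\setminus S$.

---

The bisection only maintains the two inequalities at its endpoints, so it needs neither monotonicity nor continuity in $\lambda$.

If step 3 is reached, then $\gamma/N\le\eta$ and $14\eta<\hat m-a\le\gamma/2$. Thus $\hat m-a-3\eta\le\gamma p\le\hat m-a-2\eta$, which gives $\gamma p\ge11\eta$ and $p\le1/2$. In particular $\rho^2=p^2\theta\le\theta\le1/9$, as required.

### 3.2 Upper bound

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and let Assumption 2.1 hold. With probability at least $1-\delta$, TreeBet returns an $\epsilon$-accurate filtering after at most*

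$$c_1\left(\frac{K}{\epsilon\Delta}+\frac{\log(1/\delta)}{\epsilon^2}\right)$$

*queries, where $c_1$ is a universal constant.*

The proof uses five lemmas. Define the *surplus* of a path as

$$s=\lambda H+(1-\lambda)G-\lambda(1-\lambda).$$

Substituting $h=\lambda+H-G$ shows that

$$H=(1-\lambda)h+s,\qquad G=\lambda(1-h)+s.\tag{5}$$

So the amount $s$ is staked on both $g_0$ and $g_1$, and it earns $\gamma s$ whatever $f(x)$ is. The first lemma shows that this sure gain is proportional to the standard deviation of the stakes, up to small errors.

**Lemma 3.2.** *For every path and every $\lambda\in[0,1]$, we have $0\le h\le1$ and*

$$s\ \ge\ \frac{\rho\sigma}{64}-2\rho^2-\frac{\rho\sqrt\theta}2\big((1-\lambda)h+\lambda(1-h)\big).$$

*Proof.* Replacing $(\lambda,y)$ by $(1-\lambda,1-y)$ while keeping the stakes exchanges $H$ and $G$, turns $h$ into $1-h$, and preserves $s$ and $\sigma$. So assume $\lambda\le1/2$.

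Put $H_0=H/(1-\lambda)$, $G_0=G/(1-\lambda)$ and $s_0=\xi H_0+G_0-\xi$. Then $h=\lambda+(1-\lambda)(H_0-G_0)$ and $s=(1-\lambda)^2s_0$. It suffices to prove that $-\xi\le H_0-G_0\le1$ and

$$s_0\ \ge\ \frac{\rho\sigma}{16}-2\rho^2-\frac{\rho\sqrt\theta}2\,h.\tag{6}$$

If $\xi<\rho^2$, then $H_0=G_0=0$, $s_0=-\xi$ and $\sigma=\rho$, so both claims hold.

Now let $\xi\ge\rho^2$. Write $k=k_\tau$, $d=d_\tau$ and

$$A=\int_0^\tau\Big(\frac{k_u}u\Big)^2(1-y),\qquad B=\int_0^\tau\Big(\frac{d_u}u\Big)^2y,\qquad E=\rho\int_0^\tau w\,(1-y).$$

Then $H_0=k+B$ and $G_0=\nu d+A+E$. The derivative of $k_ud_u/(k_u+d_u)$ is $(d_u/u)^2$ at keep times and $(k_u/u)^2$ at discard times. Therefore

$$A+B=\frac{kd}{k+d}\le\min(k,d).\tag{7}$$

It follows that $H_0-G_0\le H_0\le k+d\le1$. The definition of $\tau$ and continuity give $G_0-H_0\le\xi$. This proves $0\le h\le1$.

The triangle inequality for standard deviations gives

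$$\sigma\le\rho+\sqrt{k(1-k)}+\nu\sqrt{d(1-d)}+\sqrt A+\sqrt B.\tag{8}$$

*Stopped paths.* Here $G_0=\xi+H_0$, so $s_0=(1+\xi)H_0\ge k$. By (7), $\nu d\le G_0\le\xi+2k$. Using $A\le k\le H_0$ and $E\le\rho\iota$, we also have

$$\nu(1-d)=\nu-G_0+A+E=\frac{\rho^2}\xi+(E-\rho\iota)+(A-H_0)\le\frac{\rho^2}\xi.$$

Multiplying the two bounds gives $\nu^2d(1-d)\le\rho^2+2k$. By (7) and (8),

$$\sigma\le2\rho+(1+2\sqrt2)\sqrt k\le2\rho+4\sqrt k.$$

Since $k\ge\rho\sqrt k/4-\rho^2/64$, inequality (6) follows.

*Paths that are not stopped.* Here $k+d=1$ and $A+B=kd$, so (8) gives $\sigma\le\rho+4\sqrt{kd}$. It is enough to show that $s_0\ge\rho\sqrt{kd}/4-\rho\sqrt\theta\,h/2$. Expanding $s_0$ gives

$$s_0=\frac{\rho^2d}\xi+A+\xi B+E-\rho\iota d.\tag{9}$$

Suppose first that $d\ge1/16$. As $\xi\le1$,

$$\frac{\rho^2d}{\xi}+A+\xi B\ \ge\ d\Big(\frac{\rho^2}{\xi}+\xi k\Big)\ \ge\ 2\rho d\sqrt k.$$

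Let $I=\int_0^kw$, so that $I\le\min(\iota,\sqrt k)$. Since $w$ is decreasing and the discard times have measure $1-k$, we have $E\ge\rho(\iota-I)$. Hence

$$E-\rho\iota d\ \ge\ \rho(k\iota-I)\ \ge\ -\rho dI\ \ge\ -\rho d\sqrt k.$$

Thus $s_0\ge\rho d\sqrt k\ge\rho\sqrt{kd}/4$.

Suppose now that $d<1/16$. Then $A/2+\xi B\ge\xi kd/2\ge\xi d/4$, and $\rho^2/\xi+\xi/4\ge\rho\ge\rho\iota$. So (9) gives $s_0\ge E+A/2$. At every discard time $u$,

$$\rho w(u)+\tfrac12(k_u/u)^2\ge\tfrac14\rho\,w(d_u).$$

Indeed, if $k_u\le d_u$, then $w(u)\ge w(d_u)/\sqrt2$. Otherwise the second term on the left is at least $1/8$, while the right side is at most $1/8$. Integrating over the discard times yields

$$s_0\ge\frac\rho4\int_0^dw\ge\frac\rho4\big(\sqrt d-\sqrt\theta\big).$$

Finally, $\phi_0+\chi_0\le5/2$, so $h\ge H_0-G_0\ge k-\frac52d\ge\frac12$. This completes the proof of (6). ∎

In Lemmas 3.3–3.5 we condition on a value of $\hat m$ that leads to step 3 and satisfies $|\hat m-m|\le\eta$. All quantities refer to the problem after the possible exchange in step 2, which preserves $K$ and $\Delta$. Then

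$$\eta\le m-a-\gamma p\le4\eta,\qquad\gamma p\ge\Delta-4\eta\ge\tfrac{11}{15}\Delta.\tag{10}$$

Step 4(d) does not affect steps 4(a)–(c), so we analyze those as if they ran forever.

**Lemma 3.3.** *In every round,*

$$\mu(H_tg_1+G_tg_0)\ \ge\ \mu(h_tg_1)-4\eta p+\frac{\gamma\rho}{64}\,\mu(\sigma_t).$$

*Proof.* For a single $\lambda$, equation (5) and $g_0+g_1=\gamma$ give

$$Hg_1+Gg_0=hg_1+\lambda(g_0-\gamma h)+\gamma s.$$

We have $\gamma\rho^2=\eta p$ and $\gamma\rho\sqrt\theta=\eta$. Lemma 3.2 therefore implies $\gamma s\ge\gamma\rho\sigma/64-2\eta p-\eta(h+\lambda)/2$. Since $\mu(g_0)=m-a\ge\gamma p+\eta$,

$$\mu(Hg_1+Gg_0)\ge\mu(hg_1)+\lambda\gamma\big(p-\mu(h)\big)+\frac{\gamma\rho}{64}\mu(\sigma)-2\eta p-\frac\eta2\mu(h).$$

Average this inequality over $\lambda_0$ and $\lambda_1$ with the weights of step 4(b). The average of $p-\mu(h)$ is zero, so the average of $\lambda\gamma(p-\mu(h))$ is at least $-\gamma(\lambda_1-\lambda_0)\ge-\eta p$. The average of $\sigma$ is at least $\sigma_t$, by the triangle inequality. The error terms total at most $3.5\,\eta p$. ∎

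The next lemma bounds the regret against $C^*$. Under $P_t$, the second moment of $V_t$ can be of order $\zeta^2\log(1/\theta)$. The square-root term of $\Psi$ keeps this logarithm out of the bound.

**Lemma 3.4.** *Every $P_t$ has full support, and*

$$|Z_t|\le\tfrac14,\qquad\langle P_t,Z_t^2\rangle\le\zeta^2,\qquad|V_t|\le\frac{\zeta}{2\sqrt\theta}.\tag{11}$$

*Moreover, for every $n$,*

$$\sum_{t\le n}\big(\langle P_t,\ell_t\rangle-\ell_t(C^*)\big)\le7K+87\zeta^2n.$$

*Proof.* At a distribution without full support, the KL term has derivative $-\infty$ in the direction of $P_0$. The other terms are finite and convex, so they increase at most linearly in that direction. Hence the minimizer $P_t$ has full support.

The first and third bounds in (11) follow from (4) and $\sigma_t\ge\rho$. For the second, consider

$$\frac{\zeta\,\phi_t(u)\,g_{y(u)}(x_t)}{\sigma_t(x_t)}$$

for uniform $u$ on the path of $x_t$. By the definition of $\sigma_t$, its standard deviation is at most $\zeta$. Its conditional expectation given the slot of $u$ has the same law as $U_t$ under $P_t$. Conditional expectation does not increase variance, which proves (11).

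*One round.* Drop the index $t$. Let $P'$ be any distribution on labeled cuts, with marginals $r'$ and $q'$, and put $\pi(v,y)=q(v,y)/r(v)$. Differentiating $\Psi$ at $P$ shows that its Bregman divergence is

$$\mathcal B(P',P)=\mathrm{KL}(P'\|P)+\sum_{v,y}\mathcal B_{v,y},\qquad\mathcal B_{v,y}=\frac{\big(\sqrt{\pi(v,y)r'(v)}-\sqrt{q'(v,y)}\big)^2}{2\sqrt{\pi(v,y)}}.$$

We claim that

$$\langle P-P',\ell\rangle-\mathcal B(P',P)\le87\zeta^2.\tag{12}$$

Index the pairs on the path of the queried point by $j$. Write $v_j,y_j,q_j,r_j,\pi_j,u_j,\mathcal B_j$ for their associated quantities. Let $z_j$ be the value of $V$ on cuts that contain pair $j$. The average of $1/(2\sqrt u)$ over an interval ending at $u_j$ is at most $1/\sqrt{u_j}$. Therefore

$$|z_j|\le\frac{\zeta}{\sqrt{u_j}},\qquad\text{and also}\qquad\sum_j\frac{q_j}{\sqrt{u_j}}\le\int_0^1\frac{\mathrm du}{\sqrt u}=2.\tag{13}$$

Call $j$ *early* if $u_j\le1/2$, and *late* otherwise. For early $j$, (3) gives $r_j\ge1/2$ and $\pi_j\le2q_j\le2u_j$. Thus $|z_j|\sqrt{\pi_j}\le\sqrt2\,\zeta\le1/4$. Decompose

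$$z_j(q_j-q_j')=z_j(\pi_jr_j'-q_j')+z_j\pi_j(r_j-r_j').$$

With $X=\sqrt{\pi_jr'_j}$ and $W=X-\sqrt{q'_j}$, we have

$$\begin{aligned}z_j(\pi_jr_j'-q_j')-\mathcal B_j&=z_j(2XW-W^2)-\frac{W^2}{2\sqrt{\pi_j}}\\&\le2|z_j|X|W|-\frac{W^2}{4\sqrt{\pi_j}}\ \le\ 4z_j^2X^2\sqrt{\pi_j}\ \le\ 4z_j^2\pi_j^{3/2}.\end{aligned}$$

By (13) and $q_j\le u_j$, the sum of these bounds over early $j$ is at most

$$4\cdot2^{3/2}\zeta^2\sum_j\frac{q_j}{\sqrt{u_j}}\le23\zeta^2.$$

The remaining part of $\langle P-P',V\rangle$ equals $\langle P-P',R\rangle$, where

$$R(C)=\sum_{j\text{ early}}z_j\pi_j\,\mathbf 1\{C\text{ reaches }v_j\}+\sum_{j\text{ late}}z_j\,\mathbf 1\{(v_j,y_j)\in C\}.$$

At most one term of the second sum is nonzero, so (13) gives $|R|\le4\zeta+\sqrt2\,\zeta\le6\zeta$.

Put $L=Z-Z^2+R$. By (11), $|L|\le1$ and $\langle P,L^2\rangle\le(2\zeta+6\zeta)^2$. The variational formula for KL and the inequality $e^{-z}\le1-z+z^2$ on $[-1,1]$ give

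$$\langle P-P',L\rangle-\mathrm{KL}(P'\|P)\le\langle P,L\rangle+\log\langle P,e^{-L}\rangle\le64\zeta^2.$$

The unused terms $\mathcal B_{v,y}$ are nonnegative, so (12) follows.

*Summing over rounds.* Let $F_t$ be the objective in step 4(a). Since $P_t$ is an interior minimizer, $F_t(P')=F_t(P_t)+\mathcal B(P',P_t)$. Applying (12) with $P'=P_{t+1}$ gives

$$F_{t+1}(P_{t+1})\ge F_t(P_t)+\langle P_t,\ell_t\rangle-87\zeta^2.$$

Also $F_1\ge0$ and $F_{n+1}(P_{n+1})\le\Psi(P^*)+\sum_{t\le n}\ell_t(C^*)$, where $P^*$ is the point mass at $C^*$. The cut $C^*$ reaches at most $2K-1$ nodes, so $\Psi(P^*)\le(2K-1)(\log3+2)\le7K$. Summing over $t$ finishes the proof. ∎

We now combine the gain of the bets with the regret bound.

**Lemma 3.5.** *With probability at least $1-\delta/2$, we have $\mu(\bar h_nf)\ge(b-4\eta)p$ simultaneously for all*

$$n\ \ge\ n^*:=6400^2\left(\frac{K}{\eta\gamma p}+\frac{\log(4/\delta)}{\eta^2}\right).$$

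*Proof.* Let $\mathbb E_t$ denote expectation over $x_t$ given the past. Put

$$Z_t^*=Z_t(C^*),\qquad Y_t=V_t(C^*)-\langle P_t,V_t\rangle,\qquad\Lambda=\log(4/\delta).$$

By (11), $\langle P_t,\ell_t\rangle\ge\langle P_t,V_t\rangle-\zeta^2$. Lemma 3.4 then gives

$$-\sum_{t\le n}\big(Z_t^*-(Z_t^*)^2+Y_t\big)\le7K+88\zeta^2n.\tag{14}$$

Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, we have $\mathbb E_t\exp(Z_t^*-(Z_t^*)^2)\le\exp(\mathbb E_tZ_t^*)$. Since $|Y_t|\le\zeta/\sqrt\theta$, Hoeffding's lemma gives $\mathbb E_t\exp(\theta(Y_t-\mathbb E_tY_t))\le\exp(\theta\zeta^2/2)$. Apply Ville's maximal inequality to the two resulting nonnegative supermartingales. With probability at least $1-\delta/2$, for all $n$,

$$\sum_{t\le n}\big(Z_t^*-(Z_t^*)^2\big)\le\sum_{t\le n}\mathbb E_tZ_t^*+\Lambda,\qquad\sum_{t\le n}Y_t\le\sum_{t\le n}\mathbb E_tY_t+\frac{\zeta^2n}2+\frac\Lambda\theta.$$

Together with (14), these give

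$$-\sum_{t\le n}\mathbb E_t(Z_t^*+Y_t)\le7K+89\zeta^2n+\frac{2\Lambda}\theta.\tag{15}$$

We next bound the left side from below. The slot averages are nonnegative and do not depend on $x\in D(v)$. So by (2),

$$\mathbb E_t(U_t+V_t)(C^*)=\frac{\zeta}{N\mu(\sigma_t)}\sum_{(v,y)\in C^*}(\phi_t+\chi_t)(v,y)\sum_{x\in D(v)}g_y(x)\le0.$$

On the other hand, $\mathbb E_t\langle P_t,U_t+V_t\rangle=\zeta\,\mu(H_tg_1+G_tg_0)/\mu(\sigma_t)$. Lemma 3.3 and the identity $\zeta\gamma\rho/64=100\zeta^2$ give

$$-\mathbb E_t(Z_t^*+Y_t)\ge\frac{\zeta}{\mu(\sigma_t)}\big(\mu(h_tg_1)-4\eta p\big)+100\zeta^2.$$

Substituting into (15),

$$\sum_{t\le n}\frac{\zeta}{\mu(\sigma_t)}\big(\mu(h_tg_1)-4\eta p\big)\le7K+\frac{2\Lambda}\theta-11\zeta^2n.$$

The right side is negative for $n\ge(K+\Lambda/\theta)/\zeta^2=n^*$. For such $n$ we get $\mu(\bar h_ng_1)\le4\eta p$. As $\mu(\bar h_n)=p$, this is the claim. ∎

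The last lemma is a known property of dependent rounding (Srinivasan, 2001). We include the short proof.

**Lemma 3.6.** *Let $S_1,\dots,S_J$ be independent roundings of a function $h$ with sum $M$. With probability at least $1-\exp(-JM\eta^2/2)$,*

$$\max_j\bar f(S_j)\ge\frac1M\sum_xh(x)f(x)-\eta.$$

*Proof.* Let $\Phi(h)=\prod_x\big(1-(1-e^{-\eta f(x)})h(x)\big)$. This function is concave along every move of the rounding procedure, so its expectation never increases. Using $1-e^{-\eta f}\ge\eta f-\eta^2/2$, we get

$$\mathbb E\,e^{-\eta M\bar f(S_j)}\le\Phi(h)\le\exp\Big(-\eta\sum_xh(x)f(x)+\frac{\eta^2M}2\Big).$$

Multiply over $j$ and apply Markov's inequality. ∎

*Proof of Theorem 3.1.* Step 1 is exact and uses fewer than $15/\epsilon$ queries. In step 2, Hoeffding's inequality gives $|\hat m-m|\le\eta$ except with probability $\delta/8$. On this event, an output in step 2 is $\epsilon$-accurate.

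Consider a test in step 4(d) at time $t=2^in_0$. By Lemma 3.6 and Hoeffding's inequality,

$$\bar f(S)\ge\mu(\bar h_tf)/p-\eta\qquad\text{and}\qquad|\hat f-\bar f(S)|\le\eta,$$

except with conditional probability $3e^{-t\eta^2/2}\le3(\delta/8)^{2^i}$. These probabilities sum to at most $\delta/8$. So with probability at least $1-\delta$, all these events and the event of Lemma 3.5 hold. Assume that they do.

An accepted set has $\bar f(S)\ge b-7\eta$ and $\mu(S)=p\le1/2$. By (10),

$$\bar f(\mathcal X\setminus S)-a=\frac{m-a-\gamma p+p\,(b-\bar f(S))}{1-p}\le\frac{4\eta+7\eta p}{1-p}\le15\eta=\epsilon.$$

Hence the output is $\epsilon$-accurate.

At any test with $t\ge n^*$, we have $\bar f(S)\ge b-5\eta$, so $S$ is accepted. The last round therefore satisfies $t\le2\max(n^*,n_0)$. A test at time $t'$ uses at most $2t'$ queries, so the total number of queries is at most $n_0+5t$. The bound now follows from $\gamma p\ge\frac{11}{15}\Delta$. ∎

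### 3.3 Lower bounds

Both terms of Theorem 3.1 are necessary, already for binary labels and trees of depth three.

**Theorem 3.7.** *For each $c_0\in(0,1/2)$ there is $c>0$ with the following property. Let*

$$c_0\le a<b\le1-c_0,\quad0<\Delta_0\le\gamma/2,\quad0<\epsilon\le c\Delta_0,\quad0<\delta\le1/16,$$

*and let $K_0\ge3$ be an integer. There are a tree and a family $\mathcal F$ of binary labelings, each with $K\le K_0$ and $\Delta\in[\Delta_0/3,\Delta_0]$, for which the following holds. Suppose an algorithm*

- *returns an $\epsilon$-accurate filtering with probability at least $1-\delta$ on every binary labeling, and*
- *stops within $n$ queries with probability at least $1-\delta$ on every labeling in $\mathcal F$.*

*Then*

$$n\ge c\left(\frac{K_0}{\epsilon\Delta_0}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* Let $\kappa=20\sqrt{\epsilon\Delta_0}$ and $J=\lfloor(K_0-1)/2\rfloor\ge K_0/4$. Take $c$ small enough that $\kappa\le\min(c_0/2,\Delta_0/4)$. In particular, $\epsilon\le\kappa/1600$.

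*Construction.* A *block* is a node whose children are all leaves. The children of the root are a block $O$ of mass $\mu(O)=\Delta_0/(2\gamma)$ and $J$ further nodes of equal mass, which we call gadgets. Gadget $i$ has two children, the blocks $A_i$ and $B_i$, and $B_i$ holds a fraction $\kappa/\gamma$ of the gadget's points. The total mass $T$ of the blocks $B_i$ lies in $[\kappa/(2\gamma),\kappa/\gamma]$.

For $\omega\in\{0,1\}^J$, define a nominal mean $F$ on the blocks:

| | $O$ | $A_i$ | $B_i$ |
|---|---|---|---|
| $\omega_i=1$ | $b$ | $a$ | $b$ |
| $\omega_i=0$ | $b$ | $a-\kappa$ | $b-\kappa$ |

A gadget with $\omega_i=0$ has nominal mean exactly $a$. Let $S^*=\{x:F(x)=b\}$. Then

$$\mu(F)-a=\gamma\mu(S^*)\in[\Delta_0/2,\ 3\Delta_0/4].$$

We let $N\to\infty$ with all other parameters fixed, so the stated masses hold up to $o(1)$. Round the size of each $B_i$ down within its gadget. Round the number of ones up in blocks with $F=b$, and down in all other blocks. Let $\mathcal F$ contain all labelings with these counts, for all $\omega$.

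A pure cut consists of $O$, the gadgets with $\omega_i=0$, and the two blocks of each remaining gadget. Thus $K\le2J+1\le K_0$. For large $N$ we also have $\Delta\in[\Delta_0/3,\Delta_0]$.

*Reduction to independent labels.* Arrange the ones uniformly at random within each block. We may assume that the algorithm repeats no query and that $n$ is below the claimed bound, so $n$ stays bounded as $N\to\infty$. Interrupt the algorithm if it attempts more than $n$ queries. The following two facts hold uniformly over algorithms.

First, each answer is 1 with conditional probability $F(x)+o(1)$. The transcript, including the algorithm's random choices, is therefore within total variation distance $o(1)$ of the transcript in the *ideal model*, where each answer is a fresh Bernoulli$(F(x))$ variable.

Second, given the transcript, the unqueried labels are still uniformly arranged within blocks. Chebyshev's inequality shows that the kept set $S$ satisfies $\mu(\mathbf 1_S(f-F))\to0$ in probability. So, outside an event of probability $o(1)$, an accurate output satisfies

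$$\mu\big(\mathbf 1_S(b-F)\big)\le\epsilon\mu(S)+o(1),\qquad\mu\big(\mathbf 1_{\mathcal X\setminus S}(F-a)\big)\le\epsilon+o(1).\tag{16}$$

All nominal means used below lie in $[c_0/2,1-c_0]$. On this range, the Bernoulli divergence satisfies $\mathrm{kl}(z,z')\le4(z-z')^2/c_0$.

*The first term.* We show that (16) reveals most of $\omega$, omitting $o(1)$ terms. We have $b-F\ge0$ everywhere, and $b-F\ge\gamma\ge2\epsilon$ on the blocks $A_i$. So at most half of $S$ lies in those blocks, and

$$\mu(S)\le2(\mu(O)+T)\le2\Delta_0/\gamma.$$

Outside $S^*$ we have $b-F\ge\kappa$. Hence

$$\mu(S\setminus S^*)\le\frac{2\epsilon\Delta_0}{\gamma\kappa}=\frac{\kappa}{200\gamma}.$$

The second inequality in (16) gives $\gamma\mu(S)\ge\mu(\mathbf 1_S(F-a))\ge\gamma\mu(S^*)-\epsilon$. Therefore

$$\mu(S\triangle S^*)=2\mu(S\setminus S^*)+\mu(S^*)-\mu(S)\le\frac\kappa\gamma\Big(\frac1{100}+\frac1{1600}\Big)<\frac T{40}.$$

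Guess $\omega_i=1$ if $S$ contains at least half of $B_i$, and guess $\omega_i=0$ otherwise. After an interruption, guess arbitrarily. Each wrong guess contributes at least $T/(2J)$ to $\mu(S\triangle S^*)$, so under (16) at most $J/20$ guesses are wrong. In the ideal model, the expected fraction of wrong guesses is thus at most $1/20+2\delta+o(1)<1/4$.

We now apply Assouad's argument. Let $n_i$ be the number of queries in gadget $i$. Flipping $\omega_i$ changes the law of the ideal transcript by a KL divergence of at most $4\kappa^2\mathbb E_\omega[n_i]/c_0$. Take $\omega$ uniform, and use Pinsker's inequality, Jensen's inequality and $\sum_in_i\le n$. The expected fraction of wrong guesses is then at least

$$\frac12\left(1-\sqrt{\frac{2\kappa^2n}{c_0J}}\right).$$

It follows that $n\ge c_0J/(8\kappa^2)\ge c_0K_0/(12800\,\epsilon\Delta_0)$.

*The second term.* Compare $\omega=(1,\dots,1)$ with the alternative in which $O$ and every $B_i$ have nominal mean $b-2\epsilon$. Under the alternative, $b-F\ge2\epsilon$ everywhere, so the first inequality in (16) forces $\mu(S)=o(1)$. The second inequality then fails, because $\mu(F)-a\ge\mu(O)(\gamma-2\epsilon)\ge\Delta_0/4>\epsilon$.

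So in the ideal model, the algorithm stops within $n$ queries with probability at most $\delta+o(1)$ under the alternative. Under $\omega$, it does so with probability at least $1-\delta-o(1)$. The Bretagnolle–Huber inequality states that $\mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $\mathcal E$. For large $N$ it gives

$$\frac{16\epsilon^2}{c_0}\,n\ \ge\ \log\frac1{6\delta}\ \ge\ \frac13\log\frac1\delta.\tag{17}$$

Averaging the two lower bounds on $n$ proves the theorem. ∎

The proof of the first term uses correctness only on $\mathcal F$, so that term is necessary even if the bound $K_0$ is promised in advance. The second term is the cost of being correct without such a promise.

Busa-Fekete et al. (2026) bound the two overall averages by bounding the quality of every cluster in their output. The same tree shows that this stronger requirement is incompatible with the rate of Theorem 3.1.

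**Proposition 3.8.** *In Theorem 3.7, replace "$\epsilon$-accurate filtering" by "labeled cut in which every kept node has $\bar f(v)\ge b-\epsilon$ and every discarded node has $\bar f(v)\le a+\epsilon$". Then, for a sufficiently small $c$ depending only on $c_0$,*

$$n\ge c\,K_0\log(1/\delta)/\epsilon^2.$$

*Proof.* Use the same construction and reduction, with $\omega=(1,\dots,1)$. In the ideal model, some block $B_i$ receives at most $n/J$ queries in expectation. As the alternative, lower the nominal mean of this block alone to $b-2\epsilon$.

Under the alternative, the means of $B_i$, of its gadget and of the root all lie strictly between $a+\epsilon$ and $b-\epsilon$. A valid cut must therefore contain every leaf of $B_i$ with its true label. An algorithm that stops within $n$ queries achieves this with probability $o(1)$. Hence it stops within $n$ queries with probability at most $\delta+o(1)$, and (17) holds with $n/J$ in place of $n$. ∎

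## 4. Implementation Details

Although there are exponentially many labeled cuts, $P_t$ has a compact form. Given $P$, let $\pi_v$ be the conditional law of the action at $v$ (keep, discard or split) when $v$ is reached. Let $P^\pi$ choose these actions independently from the root down. Then $P^\pi$ has the same $r$ and $q$ as $P$, and

$$\mathrm{KL}(P\|P_0)=\mathrm{KL}(P\|P^\pi)+\sum_vr(v)\,\mathrm{KL}(\pi_v\|\text{uniform}).$$

All other terms in step 4(a) depend only on $r$ and $q$, so the minimizer has the form $P^\pi$. It can be computed from the leaves up, by one convex minimization over at most three probabilities at each node. A query changes these local problems only along its own path.

For a fixed $\lambda$, the stakes and the functions $h$ and $\sigma$ can be computed in one pass from the root down. The pass uses elementary integrals and, where a path stops, a monotone scalar equation for $\tau$. Since $\rho\ge\eta$, the bisection takes $O(\log(2/\epsilon))$ passes. Steps 4(a)–(c) thus cost $O(N\log(2/\epsilon))$ constant-dimensional computations per round, which our analysis treats as exact.

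This is much more computation per query than TBDFiltering needs, and our constants are large and have not been optimized. The results concern query complexity, and we report no experiments.

## 5. Conclusion and Open Problems

For thresholds bounded away from 0 and 1, and $\epsilon$ at most a small multiple of $\Delta$, the query complexity of tree-based data filtering is

$$\Theta\left(\frac{K}{\epsilon\Delta}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$

The upper bound holds for all thresholds, all trees and all scores in $[0,1]$. For constant $\Delta$, precision $\epsilon$ has to be paid for at the quadratic rate only once, and each additional cluster costs $O(1/\epsilon)$ queries.

Two questions remain. Our lower bound does not cover thresholds that approach 0 or 1, where labels have small variance and faster rates may be possible. It is also open whether the optimal query bound can be attained with computation per query that is sublinear in the size of the corpus.

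## Impact Statement

This work is theoretical. Its guarantees concern average scores assigned by a judge, so a filter built on them inherits any bias of that judge.
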